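\documentclass[oneside]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bet}{\boldsymbol{\eta}}
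\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\emp}{emp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\Large\bf Sharp Thresholds for Sparsity-Constrained LAD with Gaussian Measurements and Sublinear Sparsity: An Entropy Pursuit Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Least absolute deviations (LAD) under a sparsity constraint is a basic model for recovering a sparse signal from measurements with outliers. We determine, including the leading constant, how many i.i.d.\ Gaussian measurements it needs when the sparsity bound $s$ tends to infinity and $s=o(n)$. In the regime $m\asymp s\log(n/s)$ we give the threshold for every fixed signal and every fixed outlier vector that leaves a constant fraction of the measurements clean. For a fraction $p$ of gross outliers it equals $s\log(n/s)/I_1(p)$ with an explicit function $I_1$. We also obtain the thresholds for adversarial outlier values and for adversarial positions. These results rest on a general theorem. The empirical laws of $\bA\bh$, over all $s$-sparse unit vectors $\bh$, asymptotically fill exactly the relative entropy ball of radius $s\log(n/s)/m$ around the Gaussian law. Moreover, a graded pursuit reaches any point of this ball, to any fixed accuracy, in one pass over the columns. The limiting restricted isometry constants in $\ell_1$ and $\ell_2$ follow. Finally, for gross outliers and signals whose effective sparsity $q$ is proportional to $s$, we prove that a forward LAD pursuit recovers the signal in exactly $s$ iterations at the sharp threshold $\pi q\log n/(1-p)^2$. This can lie below the threshold of the model that the pursuit is meant to solve.

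\section{Introduction}

\subsection{Problem Setup}

Let $\bA\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries, and suppose that we observe
\begin{equation}\label{obs}
\bb=\bA\bx_0+\bet .
\end{equation}
The signal $\bx_0$ has at most $s$ nonzero entries. The outlier vector $\bet$ is supported on a set $T$ of about $pm$ rows. We call the outliers \emph{gross} if $\min_{i\in T}|\eta_i|/\|\bx_0\|_2\to\infty$. Xu, Li and Zheng \cite{XLZ} approach this problem through the sparsity-constrained LAD model
\begin{equation}\label{LAD}
\min_{\bx\in\R^n}\|\bb-\bA\bx\|_1\quad\text{s.t.}\quad\|\bx\|_0\le s .
\end{equation}
Their graded hard thresholding pursuit, GFHTP$_1$, enlarges the support size by one per iteration and aims at exact recovery at the $s$-th iteration. Its analysis uses the restricted $1$-isometry property (RIP$_1$) and a sandwich inequality for the quantile-truncated residual.

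Two basic questions arise from that work. For which $(m,n,s,p)$ is $\bx_0$ the solution of \eqref{LAD}? For which $(m,n,s,p)$ does a graded pursuit find $\bx_0$ in $s$ iterations? We answer both in the sublinear regime, and the two answers are different. Throughout, we say that \eqref{LAD} \emph{recovers} $\bx_0$ if $\bx_0$ is its unique minimizer.

\subsection{Related Work}

We first review convex methods. LAD decoding with a Gaussian matrix corrects any adversarial fraction below $p_0\approx0.239$ \cite{DMT}. With an $\ell_1$ constraint it does so from $O(s\log(n/s))$ measurements \cite{KP}; see also \cite{Li}. For fixed outliers, conic geometry locates the phase transition of the convex programs \cite{MT,FM,ZLL}. That method does not apply to the nonconvex constraint in \eqref{LAD}.

For \eqref{LAD} itself, the analyses of hard thresholding in \cite{LLS,XLZ} give sufficient conditions with unspecified constants. Sharp results for $\ell_0$-constrained regression are known for the squared loss with binary coefficients and Gaussian noise \cite{GZ,RXZ}. For greedy methods without outliers, orthogonal matching pursuit succeeds in $s$ steps from $O(s\log n)$ measurements \cite{TG}, and the constant can be taken arbitrarily close to $2$ \cite{FR}. The benefit of unequal magnitudes for sequential detection is quantified in \cite{FRG}.

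A sharp threshold for \eqref{LAD} requires the exact extremes of functions of $\bA\bh$ over sparse $\bh$. The best-known examples are the restricted isometry constants. They are bounded from above by union bounds in \cite{BCT,BT}, and precise asymptotics for fixed or very slowly growing $s$ appear in \cite{CJL}. More generally, Bickel, Kur and Nadler \cite{BKN} show that all sparse projections look Gaussian when $s\log n=o(m)$. For dense projections with $m\asymp n$, Montanari and Zhou \cite{MZ} describe by stochastic control the laws that a class of iterative algorithms can reach. Their description of all the laws that exist is conjectural.

Our construction combines two known ideas. The first is F\"ollmer's drift, which steers Brownian motion to a prescribed law at an energy cost equal to the relative entropy \cite{Fo,Le}. The second is the successive choice of Gaussian columns by maximal correlation. It is used for the squared loss in the sparse regression encoder of \cite{VST}, and for guiding diffusion models in \cite{OMME}. Incremental algorithms with a diffusion limit are also familiar from spin glasses \cite{Mo}.

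\subsection{Motivation and Contributions}

Counting supports gives a sufficient number of measurements for \eqref{LAD}. The difficulty is the converse, because overlapping supports give strongly correlated vectors $\bA\bh$. We construct the extremal sparse vectors directly. Results (a) and (b) below hold in the regime
\begin{equation}\label{regime}
s\to\infty,\qquad \Lambda:=\log(n/s)\to\infty,\qquad s\Lambda/m\to\alpha\in(0,\infty).
\end{equation}
\begin{itemize}
\item[(a)] {\bf All Sparse Projections, in Linear Time.} The limits of the empirical laws of $\bA\bh$, for $s$-sparse unit $\bh$, are exactly the laws with relative entropy at most $\alpha$ with respect to $\mathcal N(0,1)$. Each is reached to any fixed accuracy in $O(mn)$ operations (Theorem \ref{thm:proj}). So the union bound is sharp, and every law that exists can also be found efficiently.
\item[(b)] {\bf The Thresholds of the Model.} We find the threshold of \eqref{LAD} for every fixed pair $(\bx_0,\bet)$ whose outlier fraction is bounded away from one (Theorem \ref{thm:fixed}). We also find it for two adversarial models, where an attack running in linear time attains the threshold (Theorem \ref{thm:adv}).
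\item[(c)] {\bf The Threshold for Recovery in $s$ Iterations.} We analyze a forward version of GFHTP$_1$ with exact LAD refitting. It needs no sparsity prior. For $s\to\infty$ and $s\le n/2$, it recovers any fixed signal under fixed outliers from $(1+\varepsilon)\pi s\log n/(1-p)^2$ measurements. For gross outliers and effective sparsity $q\asymp s$, the sharp threshold is $\pi q\log n/(1-p)^2$ (Theorem \ref{thm:greedy}).
\end{itemize}
Table \ref{tab:compare} places these results next to the convex ones.

\begin{table}[ht]
\centering
\caption{Numbers of Gaussian measurements for a fixed signal. The functions $I_1,I_2,I_3$ are defined in Section \ref{sec:model}, $q$ in Section \ref{sec:greedy}, and $\psi$ in Section \ref{sec:num}.}\label{tab:compare}
\small
\begin{tabular}{|l|l|l|c|}
\hline
Method & Outliers & Measurements & Sharp constant\\
\hline
$\ell_1$-constrained LAD \cite{FM,ZLL} & fixed, $p<1$ & $2s\Lambda/(1-\psi(p))$ & yes\\
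$\ell_1$-constrained LAD \cite{KP} & adversarial, $p<p_0$ & $O(s\Lambda)$ & no\\
\hline
Model \eqref{LAD} (ours) & fixed and gross, $p<1$ & $s\Lambda/I_1(p)$ & yes\\
Model \eqref{LAD} (ours) & adversarial values, $p<1/2$ & $s\Lambda/I_2(p)$ & yes\\
Model \eqref{LAD} (ours) & adversarial, $p<p_0$ & $s\Lambda/I_3(p)$ & yes\\
Forward pursuit (ours) & fixed and gross, $p<1$ & $\pi q\log n/(1-p)^2$ & yes, if $q\asymp s$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization and Notations}

Section \ref{sec:alg} describes the algorithms, Section \ref{sec:res} states the results, and Section \ref{sec:road} presents the key propositions. Section \ref{sec:num} evaluates the thresholds, and Section \ref{sec:con} concludes. The proofs are in Appendices \ref{app:proj}--\ref{app:greedy}.

Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. A \emph{fixed} vector, set or function may depend on $n$ but not on $\bA$. The columns of $\bA$ are $\ba_j$, and $\bA_S$ consists of the columns indexed by $S$. We write $\R^S$ for the vectors supported on $S$, and $\Sigma_s$ for the $s$-sparse unit vectors. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. We set $\sign(0)=0$ and $\avg_i=\frac1m\sum_{i=1}^m$.

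The variables $G,Z$ are independent standard Gaussians, with law $\gamma$ and distribution function $\Phi$. For a law $\mu$ on $\R$, let $D(\mu)=\int\log(d\mu/d\gamma)\,d\mu$, with $D(\mu)=\infty$ if the density does not exist. Put $\mathcal B_\alpha=\{\mu:D(\mu)\le\alpha\}$. The empirical law of $\by\in\R^m$ is $\emp(\by)=\avg_i\delta_{y_i}$, and $W_1,W_2$ are the Wasserstein distances.

\section{Solving Algorithms}\label{sec:alg}

\subsection{Forward LAD Pursuit}

GFHTP$_1$ takes the support of $\mathcal H_{k+1}(\bx^k+t\bA^\top\sign(\bb-\bA\bx^k))$ and then performs a few subgradient steps on it. When $\bx^k$ has $k$ nonzero entries and $t$ is small, the first operation simply adds one index. Algorithm \ref{alg:forward} uses this selection rule and solves the restricted problem exactly. Like the method of \cite{XLZ}, it stops according to the $\tau$-quantile truncation of the residual, so $s$ is not an input.

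\begin{algorithm}[ht]
\caption{Forward LAD pursuit}\label{alg:forward}
\begin{algorithmic}[1]
\Require $\bA$, $\bb$, $\tau$
\State Set $k=0$, $S^0=\emptyset$, $\bx^0=\mathbf 0$.
\While{fewer than $\tau m$ entries of $\bb-\bA\bx^k$ vanish}
\State Compute $\bz^k=\sign(\bb-\bA\bx^k)$.
\State Obtain $S^{k+1}$ by adding to $S^k$ the index $j\notin S^k$ that maximizes $|\langle\ba_j,\bz^k\rangle|$.
\State Let $\bx^{k+1}$ minimize $\|\bb-\bA\bx\|_1$ over $\R^{S^{k+1}}$, and set $k:=k+1$.
\EndWhile
\Ensure $\bx^k$
\end{algorithmic}
\end{algorithm}

Ties between indices go to the smallest index. Ties between minimizers are broken by a measurable rule that depends only on $\bb$ and the selected columns.

\subsection{Graded Entropy Pursuit}

The second algorithm builds a sparse unit vector $\bh$ for which $(\bA\bh)_i$ imitates a sample from $\mu_i\propto e^{\varphi_i}\gamma$. The potentials $\varphi_i$ are given Lipschitz functions. The sign of the residual is replaced by the F\"ollmer drift
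\begin{equation}\label{drift}
u_i(t,y)=\partial_y\log\E\exp\varphi_i\big(y+\sqrt{1-t}\,Z\big),\qquad0\le t<1 .
\end{equation}

\begin{algorithm}[ht]
\caption{Graded entropy pursuit}\label{alg:entropy}
\begin{algorithmic}[1]
\Require $\bA$, $\Lambda$, potentials $\varphi_1,\dots,\varphi_m$, number of stages $L$
\State Split the columns into blocks $0,\dots,L-1$ of nearly equal size, and set $\bh^0=\mathbf 0$.
\For{$l=0,\dots,L-1$}
\State Compute $\bu^l=\big(u_i(l/L,(\bA\bh^l)_i)\big)_{i=1}^m$ and $s_l=\lfloor\|\bu^l\|_2^2/(2L\Lambda)\rfloor+1$.
\State Let $J_l$ index the $s_l$ columns of block $l$ with the largest values of $\langle\ba_j,\bu^l\rangle$.
\State Set $\bh^{l+1}=\bh^l+(Ls_l)^{-1/2}\mathbf 1_{J_l}$.
\EndFor
\Ensure the unit vector $\bh=\bh^L$
\end{algorithmic}
\end{algorithm}

Every column is examined in only one stage. For constant $L$ the cost is $O(mn)$ operations, where we count each of the $Lm$ evaluations of the one-dimensional integral \eqref{drift} as one operation.

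\section{Our Theoretical Results}\label{sec:res}

\subsection{Foundational Result: The Laws of Sparse Projections}

\begin{theorem}\label{thm:proj}
Assume \eqref{regime}, and let $\varepsilon>0$.
\begin{itemize}
\item[\rm(i)] W.h.p., for every $\bh\in\Sigma_s$, the law $\emp(\bA\bh)$ is within $W_1$-distance $\varepsilon$ of $\mathcal B_\alpha$.
\item[\rm(ii)] Let $\mu\in\mathcal B_\alpha$. With a potential and a number of stages that depend only on $(\mu,\alpha,\varepsilon)$, Algorithm \ref{alg:entropy} returns w.h.p.\ a vector $\bh\in\Sigma_s$ such that $W_2(\emp(\bA\bh),\mu)\le\varepsilon$.
\end{itemize}
Consequently $\{\emp(\bA\bh):\bh\in\Sigma_s\}$ converges to $\mathcal B_\alpha$ in probability, in the Hausdorff distance induced by $W_1$.
\end{theorem}

Part (i) is the usual union bound, and part (ii) is the new assertion. The first consequence identifies the constants on which analyses of hard thresholding depend.

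\begin{corollary}\label{cor:rip}
Assume \eqref{regime}. The following limits hold in probability.
\begin{itemize}
\item[\rm(i)] For $r\in\{1,2\}$, the minimum and maximum of $\frac1m\|\bA\bh\|_r^r$ over $\Sigma_s$ converge to the two solutions $x>0$ of
\[
\sup_{\lambda\in\R}\{\lambda x-\log\E e^{\lambda|Z|^r}\}=\alpha .
\]
For $r=2$ this equation reads $x-1-\log x=2\alpha$.
\item[\rm(ii)] For $\tau\in(0,1)$, consider the sum of the $\lfloor\tau m\rfloor$ smallest entries of $|\bA\bh|/m$. Its minimum and maximum over $\Sigma_s$ converge to those of $\int_0^\tau Q_\mu(v)\,dv$ over $\mu\in\mathcal B_\alpha$. Here $Q_\mu$ is the quantile function of $|Y|$ for $Y\sim\mu$.
\end{itemize}
\end{corollary}

Sparse approximation is NP-hard in the worst case \cite{Na}. The second consequence shows that it is easy on average when the objective does not depend on $\bA$. The losses need not be convex.

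\begin{corollary}\label{cor:opt}
Assume \eqref{regime}, and let $f_1,\dots,f_m$ be fixed $1$-Lipschitz functions. For every $\varepsilon>0$, Algorithm \ref{alg:entropy} with $\varphi_i=-\lambda f_i$, a suitable $\lambda$, and $L=L(\alpha,\varepsilon)$ returns w.h.p.\ a vector $\bh\in\Sigma_s$ with
\[
\avg_i f_i((\bA\bh)_i)\le\min_{\bv\in\Sigma_s}\avg_i f_i((\bA\bv)_i)+\varepsilon .
\]
\end{corollary}

\subsection{Exact Recovery by Sparsity-Constrained LAD}\label{sec:model}

A competitor that uses $j$ wrong columns must omit a part of $\bx_0$ of norm at least
\[
\sigma_j=\|\bx_0-\mathcal H_{s-j}(\bx_0)\|_2 .
\]
The entropy per row that the wrong columns must supply to make up for an omission of size $\sigma$ turns out to be
\begin{equation}\label{R}
R(\sigma)=\inf_{a\ge\sigma,\ c>0}\ \sup_{\lambda\ge0}\ \Big\{-\avg_i\E_G\log\E_Z\,e^{-\lambda(|\eta_i+aG+cZ|-|\eta_i|)}\Big\}.
\end{equation}
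This function may be infinite. It depends on $\bet$ only through $\emp(\bet)$.

\begin{theorem}\label{thm:fixed}
Assume \eqref{regime}, and let $p,\varepsilon\in(0,1)$ be constants. Let $\bx_0$ and $\bet$ be fixed, with $\|\bx_0\|_0\le s$ and $\|\bet\|_0\le pm$. Put
\[
m^*=\log(n/s)\,\max_{1\le j\le s}\frac{j}{R(\sigma_j)} .
\]
If $m\ge(1+\varepsilon)m^*$, then w.h.p.\ \eqref{LAD} recovers $\bx_0$. If $m\le(1-\varepsilon)m^*$, then w.h.p.\ $\bx_0$ is not a minimizer of \eqref{LAD}.
\end{theorem}

The threshold becomes explicit in the cases of main interest. For $0<p<1$, define
\begin{align*}
I_1(p)&=\sup_{\lambda\ge0}\big\{-\tfrac{\lambda^2}2-(1-p)\log(2\Phi(-\lambda))\big\},\\
I_2(p)&=\sup_{\lambda\ge0}\big\{-\tfrac{\lambda^2}2-(1-p)\log(2\Phi(-\lambda))-p\log(2\Phi(\lambda))\big\},\\
I_3(p)&=\sup_{\lambda,\theta\ge0}\big\{(1-2p)\lambda\theta-\log\E e^{\lambda||Z|-\theta|}\big\}.
\end{align*}
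Each expression is concave in $\lambda$ and vanishes at $\lambda=0$. Its derivative there shows that $I_1$, $I_2$ and $I_3$ are positive exactly for $p<1$, $p<1/2$ and $p<p_0=2\Phi(-\sqrt{2\log2})$, respectively.

\begin{corollary}\label{cor:gross}
In the setting of Theorem \ref{thm:fixed}, suppose that $\|\bet\|_0/m\to p\in(0,1)$. Then
\[
(1-o(1))\frac{(s-\|\bx_0\|_0)\Lambda}{I_1(p)}\le m^*\le(1+o(1))\frac{s\Lambda}{I_1(p)} .
\]
If the outliers are gross, then $m^*=(1+o(1))\,s\Lambda/I_1(p)$ for every signal.
\end{corollary}

The lower bound holds however small the outliers are. It measures the cost of overestimating the sparsity in \eqref{LAD}.

Next, we allow $\bet$ to depend on $\bA$. In \emph{Model 2}, $\bet$ is any vector supported on a fixed set $T$ of $\lfloor pm\rfloor$ rows. In \emph{Model 3}, it is any vector with $\|\bet\|_0\le pm$.

\begin{theorem}\label{thm:adv}
Assume \eqref{regime}. Let $p\in(0,1)$ and $r\in\{2,3\}$.
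\begin{itemize}
\item[\rm(i)] Fix an $s$-sparse $\bx_0$. If $\alpha<I_r(p)$, then w.h.p.\ \eqref{LAD} recovers $\bx_0$ for all $\bet$ of Model $r$. If $\alpha>I_r(p)$, then w.h.p.\ $\bx_0$ is not a minimizer for some such $\bet$.
\item[\rm(ii)] If $2\alpha<I_r(p)$, then w.h.p.\ \eqref{LAD} recovers all $s$-sparse signals for all $\bet$ of Model $r$. If $2\alpha>I_r(p)$, then w.h.p.\ it fails for some pair $(\bx_0,\bet)$.
\end{itemize}
In both failure cases, the bad instance can be computed in $O(mn)$ operations.
\end{theorem}

\subsection{Exact Recovery in $s$ Iterations}\label{sec:greedy}

Here $\bx_0$ has exactly $s$ nonzero entries, with magnitudes $x_1^*\ge\dots\ge x_s^*$. Its \emph{effective sparsity} is
\[
q(\bx_0)=\max_{1\le k\le s}\frac{\sum_{j\ge k}(x_j^*)^2}{(x_k^*)^2}\in[1,s].
\]
A similar ratio appears in \cite{FRG}. Signals with equal magnitudes have $q(\bx_0)=s$.

\begin{theorem}\label{thm:greedy}
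Let $s\to\infty$ with $s\le n/2$. Let $\bx_0$ and $\bet$ be fixed, with $\|\bx_0\|_0=s$ and $\|\bet\|_0/m\to p\in[0,1)$, and let $0<\tau<1-p$. Suppose that $q(\bx_0)\le q\le s$, $\liminf q/s>0$, and $m/(q\log n)\to\rho\in(0,\infty)$.
\begin{itemize}
\item[\rm(i)] If $\rho>\pi/(1-p)^2$, then w.h.p.\ Algorithm \ref{alg:forward} stops after exactly $s$ iterations and returns $\bx_0$.
\item[\rm(ii)] If $\rho<\pi/(1-p)^2$, $q=q(\bx_0)$, and the outliers are gross, then w.h.p.\ it selects an index outside $\supp(\bx_0)$ within its first $s$ iterations.
\end{itemize}
\end{theorem}

With $q=s$, part (i) applies to every signal.

\begin{remark}
Recovery in $s$ iterations is stated in \cite[Theorem 3.5]{XLZ} for signals with $x_1^*/x_s^*$ bounded and $m\ge Cs\log n$. Theorem \ref{thm:greedy} concerns the variant in Algorithm \ref{alg:forward} and does not use that result. The lower half of the sandwich inequality \cite[Proposition 4.1(ii)]{XLZ} applies RIP$_1$ to rows that depend on the data, and its constant needs correction. For $\tau=1/2$, $p=0$ and $\alpha\to0$, its lower constant is $0.399$ and its upper constant is $0.337$. Corollary \ref{cor:rip}(ii) gives the common value $0.162$.
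\end{remark}

\section{The Roadmap and Keystone of Our Proofs}\label{sec:road}

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{thm:proj}}

Select the $j$ columns of a block that are most correlated with a given direction, and divide their sum by $\sqrt j$. The result is a fresh Gaussian vector plus a shift of length about $\sqrt{2j\Lambda}$ in that direction. Algorithm \ref{alg:entropy} therefore simulates an Euler scheme, and the number of columns it spends is proportional to the energy of the drift. For the drift \eqref{drift}, this energy is the relative entropy.

\begin{proposition}[Steering]\label{prop:steer}
Assume \eqref{regime}. For $B,\varepsilon>0$ there is $L=L(B,\varepsilon)$ with the following property. Let $\varphi_1,\dots,\varphi_m$ be fixed and $B$-Lipschitz, and let $\mu_i\propto e^{\varphi_i}\gamma$. Run Algorithm \ref{alg:entropy} on any fixed set of at least $n/2$ columns. On an enlarged probability space there is $\bY\sim\mu_1\otimes\dots\otimes\mu_m$ such that
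\[
\|\bA\bh-\bY\|_2\le\varepsilon\sqrt m,\qquad\|\bh\|_0\le\big(\avg_iD(\mu_i)+\varepsilon\big)\,m/\Lambda
\]
with probability $1-o(1)$, uniformly over the potentials.
\end{proposition}

\subsection{The Roadmap and Keystone of the Proofs of Theorems \ref{thm:fixed} and \ref{thm:adv}}

For a Lipschitz function $f$, let $\Psi(\lambda)=-\log\E e^{-\lambda f(Z)}$ and $\mu_\lambda\propto e^{-\lambda f}\gamma$. Then $\Psi$ is concave, and
\begin{equation}\label{tilt}
\int f\,d\mu_\lambda=\Psi'(\lambda),\qquad D(\mu_\lambda)=\Psi(\lambda)-\lambda\Psi'(\lambda).
\end{equation}
If the available entropy is below $\sup\Psi$, Chernoff's bound keeps the average of $f$ positive. If it is above, we steer towards a law with $D(\mu_\lambda)>\sup\Psi$, under which $f$ has negative mean by \eqref{tilt}.

For Theorem \ref{thm:fixed}, this argument must be uniform over all error scales $t>0$. Put
\[
f(\xi,y)=|\xi+y|-|\xi|,\qquad f(\pm\infty,y)=\pm y .
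\]
This function is continuous on $[-\infty,\infty]\times\R$ and $1$-Lipschitz in $y$. For $c\in[0,1]$ and $a=\sqrt{1-c^2}$, define
\[
\Psi_{t,c}(\lambda)=-\avg_i\E_G\log\E_Z\,e^{-\lambda f(\eta_i/t,\,aG+cZ)},\qquad K_{t,c}(\lambda)=\Psi_{t,c}(\lambda)-\lambda\Psi_{t,c}'(\lambda).
\]
After rescaling $\lambda$, formula \eqref{R} becomes $R(\sigma)=\inf\{\sup_\lambda\Psi_{t,c}(\lambda):ta\ge\sigma,\ c>0\}$.

\begin{proposition}[Bounded Tilts Suffice]\label{prop:tilt}
Let $\|\bet\|_0\le pm$ with $p<1$, and put $\kappa=(1-p)\sqrt{2/\pi}$. For every $M>0$ there is $\lambda_1=\lambda_1(M,p)$ such that, for all $t$ and $c$:
\begin{itemize}
\item[\rm(i)] $\sup\Psi_{t,c}\ge\kappa^2/2$;
\item[\rm(ii)] $\max_{[0,\lambda_1]}\Psi_{t,c}\ge\min\{\sup\Psi_{t,c},M\}$;
\item[\rm(iii)] if $\sup\Psi_{t,c}<M$, then $K_{t,c}(\lambda_1)\ge M$.
\end{itemize}
\end{proposition}

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{thm:greedy}}

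Following \cite{TG}, we consider the \emph{restricted run}, which performs $s$ iterations and may select only indices of $S=\supp(\bx_0)$. For this run and $0\le k<s$, put $U_k=S\setminus S^k$ and $E_k=\|(\bx_0)_{U_k}\|_2^2$.

\begin{proposition}[The Restricted Run]\label{prop:run}
In the setting of Theorem \ref{thm:greedy}, put $\kappa=(1-p)\sqrt{2/\pi}$ and let $\delta\in(0,1)$. W.h.p.\ $\bx^s=\bx_0$, and the following statements hold uniformly for $k<s$.
\begin{itemize}
\item[\rm(i)] $\big\|\frac1m(\bA^\top\bz^k)_S-\kappa_k(\bx_0)_{U_k}/\sqrt{E_k}\big\|_2=o(1)$ for some $\kappa_k\ge\kappa-o(1)$. For gross outliers, $\kappa_k=\kappa+o(1)$.
\item[\rm(ii)] At most $2\delta m$ entries of $\bb-\bA\bx^k$ have magnitude at most $\delta\sqrt{E_k}$.
\item[\rm(iii)] If $k\le k'<s$ and $E_{k'}\ge(1-\delta)E_k$, then $\|\bz^{k'}-\bz^k\|_2\le4\delta^{1/6}\sqrt m$.
\end{itemize}
\end{proposition}

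At the hardest iteration the true columns thus have correlation about $\kappa m/\sqrt q$, while the wrong ones reach $\sqrt{2m\log n}$. Part (iii) reduces the comparison to a bounded number of iterations. For the converse we must also rule out that true columns keep winning through favorable fluctuations. We do so by leaving out two columns at a time.

\section{Numerical Values of the Thresholds}\label{sec:num}

Table \ref{tab:num} evaluates the formulas; it does not report simulations. We take gross outliers and $s=n^{o(1)}$, so that $\Lambda\sim\log n$. The convex program minimizes $\|\bb-\bA\bx\|_1$ subject to $\|\bx\|_1\le\|\bx_0\|_1$. Its transition is at $2s\Lambda/(1-\psi(p))$ \cite{FM,ZLL}, where
\[
\psi(p)=\min_{\lambda\ge0}\{p(1+\lambda^2)+(1-p)\E(|Z|-\lambda)_+^2\}.
\]
If the nonzero entries of $\bx_0$ are i.i.d.\ Gaussian, then $q(\bx_0)/s\to\max_{t>0}t^{-2}\E[Z^2;|Z|\le t]\approx0.214$.

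\begin{table}[ht]
\centering
\caption{Threshold values of $m/(s\log n)$.}\label{tab:num}
\begin{tabular}{c|cccc}
\hline
$p$ & Model \eqref{LAD} & Convex program & Algorithm \ref{alg:forward}, flat signal & Algorithm \ref{alg:forward}, Gaussian signal\\
\hline
$0.1$ & $1.2$ & $3.0$ & $3.9$ & $0.8$\\
$0.3$ & $3.2$ & $5.6$ & $6.4$ & $1.4$\\
$0.5$ & $8.3$ & $11.9$ & $12.6$ & $2.7$\\
\hline
\end{tabular}
\end{table}

Two conclusions follow. First, $I_1(p)\sim\frac12\log(1/p)$ as $p\to0$, whereas $I_1(p)\sim(1-\psi(p))/2\sim(1-p)^2/\pi$ as $p\to1$. The sparsity constraint therefore gains an unbounded factor over its convex relaxation as outliers become rare, and the gain disappears as $p\to1$. Second, for a Gaussian signal with $p=1/2$ and $m=4s\log n$, the forward pursuit returns $\bx_0$ although $\bx_0$ does not minimize \eqref{LAD}. Its success in this range cannot be explained by convergence to a global minimizer.

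\section{Conclusions}\label{sec:con}

For Gaussian measurements in the regime \eqref{regime}, sparse projections obey a single entropy constraint, and a graded pursuit exhausts it. This determines the recovery thresholds of sparsity-constrained LAD. The forward LAD pursuit has a separate threshold, which depends on the decay of the signal. Our results do not cover sparsity proportional to $n$, non-Gaussian matrices, or GFHTP$_1$ with a bounded number of inner subgradient steps.

\appendix
\section*{Appendices}

\section{Proofs for Sparse Projections}\label{app:proj}

\subsection{Preliminaries}

Under \eqref{regime} we have $s=o(m)$ and $\Lambda=o(m)$.

\begin{lemma}\label{lem:net}
Assume \eqref{regime}. For constant $\delta\in(0,1)$ and $j\le4s$, the set $\Sigma_j$ has a $\delta$-net of size $\exp(j\Lambda+o(m))$. There is $C_0=C_0(\alpha)$ such that w.h.p.\ $\|\bA\bh\|_2\le C_0\sqrt m$ for all $\bh\in\Sigma_{4s}$.
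\end{lemma}
\begin{proof}
Take $(3/\delta)^j$ points on each support, and note that
\begin{equation}\label{binom}
\log\tbinom nj\le j\Lambda+j\log(es/j)\le j\Lambda+s .
\end{equation}
The second claim follows from the $\chi^2$ tail bound on the $1/2$-nets of the supports.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $\bet$ be fixed. Let $g(\xi,y)$ be continuous on $[-\infty,\infty]\times\R$ and Lipschitz in $y$, uniformly in $\xi$.
\begin{itemize}
\item[\rm(i)] For $\delta\in(0,1)$ there is a set of $O(m/\delta)$ scales such that every $t>0$ has a representative $t'$ with $\max_i|\arctan(\eta_i/t)-\arctan(\eta_i/t')|\le\delta$. For any constant $C$, replacing $t$ by $t'$ changes $\avg_ig(\eta_i/t,y_i)$ by an amount that tends to zero with $\delta$, uniformly in $m$, $t$ and $\|\by\|_2\le C\sqrt m$.
\item[\rm(ii)] If $S$ is fixed and $|S|=o(m)$, then in probability
\[
\sup_{t>0}\ \sup_{\bv\in\R^S,\ \|\bv\|_2\le2}\Big|\avg_i\big[g(\eta_i/t,(\bA\bv)_i)-\E g(\eta_i/t,\|\bv\|_2Z)\big]\Big|\to0 .
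\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Each $\arctan(\eta_i/t)$ is bounded and monotone in $t$. Hence the vector $(\lfloor\delta^{-1}\arctan(\eta_i/t)\rfloor)_i$ takes $O(m/\delta)$ values, and we pick one scale for each value. Since $|g|\le C'(1+|y|)$, the rows with $|y_i|>M\ge1$ contribute $O(1/M)$ to the average. On the other rows we use uniform continuity on $[-\infty,\infty]\times[-M,M]$.

(ii) For given $(t,\bv)$, Gaussian concentration bounds the probability of a deviation $\varepsilon$ by $2e^{-c\varepsilon^2m}$. Take a union bound over the scales of (i) and a $\delta$-net for $\bv$, which together have $e^{o(m)}$ points. Extend to all $(t,\bv)$ by (i), by the uniform continuity of $(\xi,r)\mapsto\E g(\xi,rZ)$ for $0\le r\le2$, and by the bound $\|\bA_S\|\le(1+o(1))\sqrt m$, which holds w.h.p.
\end{proof}

We also use the following consequence of Girsanov's theorem \cite{Fo,Le}. Let $\varphi$ be $B$-Lipschitz, let $\mu\propto e^\varphi\gamma$, and define $u$ by \eqref{drift}. Then $|u|\le B$, and the solution of $dY_t=u(t,Y_t)\,dt+dW_t$ with $Y_0=0$, driven by a Brownian motion $(W_t)$, satisfies
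\begin{equation}\label{follmer}
Y_1\sim\mu,\qquad D(\mu)=\frac12\int_0^1\E\,u(t,Y_t)^2\,dt\le\frac{B^2}2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:steer}}

\emph{Step 1: the scalar Euler scheme.} Let $P(t,y)=\E e^{\varphi(y+\sqrt{1-t}Z)}$. Differentiating the Gaussian kernel and using $|\varphi(y+z)-\varphi(y)|\le B|z|$ gives $|\partial_y^kP|\le C(B,k)(1-t)^{-k/2}P$. Also $\partial_tP=-\frac12\partial_y^2P$. Thus $u=\partial_yP/P$ is Lipschitz in $(t,y)$ on $[0,1-\delta]\times\R$, with a constant that depends only on $B$ and $\delta$. Define
\[
X_0=0,\qquad X_{l+1}=X_l+L^{-1}u(l/L,X_l)+W_{(l+1)/L}-W_{l/L}.
\]
By Gronwall's inequality, $\E|X_l-Y_{l/L}|^2\le C(B,\delta)/L$ for $l/L\le1-\delta$. On the remaining time interval both drifts are bounded by $B$. Letting $L\to\infty$ and then $\delta\to0$, we obtain from \eqref{follmer}
\begin{equation}\label{euler}
\E|X_L-Y_1|^2\to0,\qquad\frac1{2L}\sum_{l<L}\E\,u(l/L,X_l)^2-D(\mu)\to0,
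\end{equation}
uniformly over all $B$-Lipschitz $\varphi$. Fix $L$ so that these quantities have magnitude at most $\varepsilon^2/4$ and $\varepsilon/2$, respectively.

\emph{Step 2: order statistics.} Let $N$ be the size of a block, so $n/(3L)\le N\le n$. Let $M_j$ be the sum of the $j$ largest among $N$ independent standard Gaussians. We claim that, for every sequence $1\le j=O(s)$,
\begin{equation}\label{order}
M_j/\sqrt j=\sqrt{2j\Lambda}+o_P(\sqrt m).
\end{equation}
Indeed, $M_j/\sqrt j$ is a maximum of $\binom Nj$ standard Gaussians. By \eqref{binom}, it is at most $\sqrt{2j\Lambda+2s}+O_P(1)$. Conversely, for constant $\delta\in(0,1)$, the number of variables exceeding $(1-\delta)\sqrt{2\Lambda}$ is binomial. For large $n$ its mean is at least $Ne^{-(1-\delta)\Lambda}\ge se^{\delta\Lambda}/(3L)$, so it exceeds $j$ w.h.p. Since $j\Lambda=O(m)$, this proves \eqref{order}.

\emph{Step 3: one stage.} Condition on everything used before stage $l$. This determines $\bu^l$ and $s_l\le B^2m/(2L\Lambda)+1=O(s)$. Suppose that $\bu^l\ne\mathbf 0$. Put $\bw=\bu^l/\|\bu^l\|_2$, and let $\mathbf P$ be the projection onto $\bw^\perp$.

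The set $J_l$ depends only on the numbers $\langle\ba_j,\bw\rangle$ in block $l$, which are independent of the vectors $\mathbf P\ba_j$. With a new standard Gaussian $\zeta_l$, the vector
\[
\bg^l=s_l^{-1/2}\sum_{j\in J_l}\mathbf P\ba_j+\zeta_l\bw
\]
therefore has conditional law $\mathcal N(\mathbf 0,\mathbf I_m)$. The choice of $s_l$ and $\Lambda=o(m)$ give $\sqrt{2s_l\Lambda}=\|\bu^l\|_2/\sqrt L+o(\sqrt m)$. By \eqref{order},
\begin{equation}\label{increment}
\bA\bh^{l+1}=\bA\bh^l+L^{-1}\bu^l+L^{-1/2}\bg^l+\mathbf e^l,\qquad\|\mathbf e^l\|_2=o_P(\sqrt m).
\end{equation}
If $\bu^l=\mathbf 0$, we select the first column of the block, and \eqref{increment} holds with that column as $\bg^l$. In all cases $\bg^0,\dots,\bg^{L-1}$ are independent standard Gaussian vectors.

\emph{Step 4: comparison.} Using independent Brownian bridges, construct an $m$-dimensional Brownian motion with increments $L^{-1/2}\bg^l$. In coordinate $i$, use it to drive the diffusion and the Euler scheme for $\varphi_i$. Let $\bY$ be the vector of endpoints of the diffusions, and let $\mathbf X^l$ be the vector of Euler iterates. The coordinates are independent, and $\bY\sim\bigotimes_i\mu_i$.

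The functions $u_i(l/L,\cdot)$ with $l<L$ have Lipschitz constants depending only on $B$ and $L$. Induction in \eqref{increment} gives $\|\bA\bh^l-\mathbf X^l\|_2=o_P(\sqrt m)$ for all $l\le L$. Since $|X_i^L-Y_i|\le2B$, the law of large numbers and \eqref{euler} give the first assertion. Similarly,
\[
\frac\Lambda m\|\bh\|_0\le\frac1{2L}\sum_{l<L}\frac{\|\bu^l\|_2^2}m+\frac{L\Lambda}m
=\frac1{2L}\sum_{l<L}\avg_i\E\,u_i(l/L,X_i^l)^2+o_P(1),
\]
and \eqref{euler} gives the second. The argument applies to every sequence of $B$-Lipschitz potentials, so the probability bound is uniform. \qed

\subsection{Proofs of Theorem \ref{thm:proj} and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
The laws with second moment at most a given constant form a weakly compact set, on which $W_1$ induces the weak topology. The entropy inequality gives $\int z^2d\mu\le4D(\mu)+4\log\E e^{Z^2/4}$, and $D$ is lower semicontinuous. Hence $\mathcal B_\alpha$ is $W_1$-compact.

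(i) The set $\mathcal C=\{\mu:\int z^2d\mu\le C_0^2,\ W_1(\mu,\mathcal B_\alpha)\ge\varepsilon/2\}$ is compact and disjoint from $\mathcal B_\alpha$. Thus $\inf_{\mathcal C}D>\alpha+\delta$ for some $\delta>0$. By Sanov's theorem \cite{DZ}, for large $n$, a given unit vector $\bh$ has $\emp(\bA\bh)\in\mathcal C$ with probability at most $e^{-(\alpha+\delta)m}$. Take a union bound over a sufficiently fine net from Lemma \ref{lem:net}. The bound $W_1(\emp(\bA\bh),\emp(\bA\bh'))\le C_0\|\bh-\bh'\|_2$ extends the conclusion to $\Sigma_s$.

(ii) We approximate $\mu$ in three steps. First replace it by $(1-\delta)\mu+\delta\gamma$. This law has entropy at most $(1-\delta)\alpha$ and a density $g\ge\delta$ with respect to $\gamma$. Next replace $g$ by $\min(g,M)$. Finally, mollify the bounded function $\log\min(g,M)$, which gives a bounded Lipschitz potential $\varphi$. After normalization, the last two steps change the entropy arbitrarily little, by dominated convergence. All three steps can be made arbitrarily small in $W_2$.

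We obtain $\mu'\propto e^\varphi\gamma$ with $D(\mu')<\alpha$ and $W_2(\mu,\mu')\le\varepsilon/3$. Apply Proposition \ref{prop:steer} with $\varphi_i=\varphi$ and an accuracy smaller than $\min\{\varepsilon/3,\alpha-D(\mu')\}$. Then $\|\bh\|_0\le s$ w.h.p., and (ii) follows because $W_2(\emp(\bY),\mu')\to0$ in probability. Applying (ii) to a finite net of $\mathcal B_\alpha$ gives the Hausdorff convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rip}]
The functionals $\int|z|\,d\mu$ and $\int_0^\tau Q_\mu$ are Lipschitz for $W_1$. By \eqref{tilt} and the entropy inequality, the supremum in (i) for $r=1$ equals $\min\{D(\mu):\int|z|\,d\mu=x\}$. Theorem \ref{thm:proj} therefore gives (ii) and the case $r=1$.

For $r=2$, apply Theorem \ref{thm:proj}(ii) to $\mathcal N(0,x)$, whose entropy is $(x-1-\log x)/2$. This shows that both limits are reached. The opposite inequalities follow from Chernoff's bound for $\chi_m^2$ and Lemma \ref{lem:net}.
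\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Put $\Psi(\lambda)=-\avg_i\log\E e^{-\lambda f_i(Z)}$ and $K=\Psi-\lambda\Psi'$. Fix $0<\delta<\alpha/2$. Choose $\lambda\le1/\delta$ with $K(\lambda)=\alpha-\delta$ if there is one; then $\lambda\ge\sqrt\alpha$ by \eqref{follmer}. Otherwise take $\lambda=1/\delta$, so that $K(\lambda)<\alpha-\delta$.

By Chernoff's bound and Lemma \ref{lem:net}, the minimum is w.h.p.\ at least $(\Psi(\lambda)-\alpha)/\lambda-\delta$. By Proposition \ref{prop:steer} and \eqref{tilt}, the algorithm returns w.h.p.\ a vector in $\Sigma_s$ with value at most $(\Psi(\lambda)-K(\lambda))/\lambda+\delta$. The difference is at most $2\delta+\max\{\delta/\sqrt\alpha,\alpha\delta\}$, which is below $\varepsilon$ for small $\delta$.
\end{proof}

\section{Proofs for Sparsity-Constrained LAD}\label{app:model}

\subsection{Proof of Proposition \ref{prop:tilt}}

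Every $c$-Lipschitz function $g$ satisfies $\log\E e^{-\lambda g(Z)}\le-\lambda\E g(Z)+\lambda^2c^2/2$. Moreover, $\E f(\xi,Z)\ge0$ for all $\xi$, and $\E f(0,Z)=\sqrt{2/\pi}$. Hence
\[
\Psi_{t,c}(\lambda)\ge\kappa\lambda-c^2\lambda^2/2 ,
\]
which gives (i). Put $\lambda_0=(M+1)/\kappa$. If $c\le1/\lambda_0$, then $\Psi_{t,c}(\lambda_0)\ge M$, and (ii) and (iii) hold for every $\lambda_1\ge\lambda_0$.

Now let $c>1/\lambda_0$. By \eqref{tilt}, $K_{t,c}(\lambda)$ is the average over $i$ and $G$ of the entropies of the tilted laws of $Z$. If $\eta_i=0$ and $|G|\le1$, the tilted law is proportional to $e^{-\theta|z-z_0|}\gamma(dz)$, where $\theta=\lambda c\ge\lambda/\lambda_0$ and $|z_0|\le\lambda_0$. As $\theta\to\infty$, it gives mass $1-o(1)$ to the interval $|z-z_0|\le\theta^{-1/2}$, whose Gaussian measure is $o(1)$. Its entropy therefore tends to infinity, uniformly in $z_0$.

All entropies are nonnegative, and at least $(1-p)m$ rows have $\eta_i=0$. So some $\lambda_1=\lambda_1(M,p)\ge\lambda_0$ satisfies $K_{t,c}(\lambda_1)\ge M$, which proves (iii). If $\Psi_{t,c}'(\lambda_1)\ge0$, then $\Psi_{t,c}(\lambda_1)\ge K_{t,c}(\lambda_1)\ge M$. Otherwise the concave function $\Psi_{t,c}$ attains its supremum in $[0,\lambda_1]$. This proves (ii). \qed

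\subsection{Proof of Theorem \ref{thm:fixed}}

Let $S$ be a fixed set of size $s$ containing $\supp(\bx_0)$. Put $\beta_j=j\Lambda/m$, which is at most $\alpha+1$ for $j\le s$ and large $n$. Take $\lambda_1$ from Proposition \ref{prop:tilt} with $M=\alpha+2$.

\emph{Recovery.} Let $\bx\ne\bx_0$ be feasible, with $j$ nonzero entries outside $S$. Write
\[
\bx_0-\bx=t\bh,\qquad\bh=a\bv+c\bw,\qquad a^2+c^2=1,\quad a,c\ge0,
\]
where $t>0$, $\bv\in\R^S$ is a unit vector, and $\bw\in\Sigma_j$ is supported outside $S$. If $j=0$, then $c=0$ and $\bw$ is omitted. Since $\bx$ has at most $s-j$ nonzero entries in $S$, we have $ta\ge\sigma_j$. Also
\begin{equation}\label{diff}
\|\bb-\bA\bx\|_1-\|\bb-\bA\bx_0\|_1=tmF_t(\bh),\qquad F_t(\bh):=\avg_if(\eta_i/t,(\bA\bh)_i).
\end{equation}
Put $\delta=\varepsilon\kappa^2/4$. The hypothesis and Proposition \ref{prop:tilt}(i) give
\[
\sup\Psi_{t,c}\ge\max\{(1+\varepsilon)\beta_j,\kappa^2/2\}\ge\beta_j+\delta .
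\]
By Proposition \ref{prop:tilt}(ii), $\Psi_{t,c}(\lambda)\ge\beta_j+\delta$ for some $\lambda\le\lambda_1$. It thus suffices to prove that w.h.p.
\begin{equation}\label{uniform}
\lambda F_t(a\bv+c\bw)\ge\Psi_{t,c}(\lambda)-\beta_j-\delta/2
\end{equation}
simultaneously for all $j,t,c,\bv,\bw$ and $\lambda\in[0,\lambda_1]$.

For given $(t,c,\lambda,\bv)$, let
\[
\widehat\Psi=-\avg_i\log\E_Z\,e^{-\lambda f(\eta_i/t,\,a(\bA\bv)_i+cZ)} .
\]
This is a $\lambda_1/\sqrt m$-Lipschitz function of the standard Gaussian vector $\bA\bv$, with mean $\Psi_{t,c}(\lambda)$. So $\widehat\Psi\ge\Psi_{t,c}(\lambda)-\delta/8$ except with probability $e^{-\Omega(m)}$. Discretize $t$ by Lemma \ref{lem:scale}(i), and $(c,\lambda,\bv)$ by nets of small constant mesh. There are $e^{o(m)}$ points, so w.h.p.\ the inequality holds at all of them.

Given $\bA_S$, the vector $\bA\bw$ is standard Gaussian. Markov's inequality yields
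\[
\mathbb P\big\{\lambda F_t(a\bv+c\bw)\le\widehat\Psi-\beta_j-\delta/8\ \big|\ \bA_S\big\}\le e^{-m(\beta_j+\delta/8)} .
\]
The net for $\bw$ from Lemma \ref{lem:net} has $e^{m\beta_j+o(m)}$ points. A second union bound, which also runs over $j\le s$, proves \eqref{uniform} on the nets with $\delta/4$ in place of $\delta/2$.

The left side of \eqref{uniform} is stable under discretization by Lemmas \ref{lem:net} and \ref{lem:scale}(i). So is $\Psi_{t,c}(\lambda)$, because its summand is a continuous function of $(\eta_i/t,c,\lambda)$ on a compact set. Sufficiently fine nets therefore give \eqref{uniform}.

\emph{Failure.} Now there is $j$ with $R(\sigma_j)\le(1-\varepsilon)\beta_j$. Choose $(t,c)$ with $ta\ge\sigma_j$ and $\sup\Psi_{t,c}\le(1-\varepsilon/2)\beta_j$. Proposition \ref{prop:tilt} gives $\beta_j\ge\kappa^2/2$ and $K_{t,c}(\lambda_1)>\beta_j$. Since $K_{t,c}$ is continuous and vanishes at zero, some $\lambda\le\lambda_1$ has $K_{t,c}(\lambda)=(1-\varepsilon/4)\beta_j$. For this $\lambda$,
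\begin{equation}\label{negative}
\Psi_{t,c}'(\lambda)=\frac{\Psi_{t,c}(\lambda)-K_{t,c}(\lambda)}\lambda\le-\frac{\varepsilon\kappa^2}{8\lambda_1}.
\end{equation}

Fix an index $j_0\notin S$. Obtain $\bx'$ from $\mathcal H_{s-j}(\bx_0)$ by choosing its $j_0$-th entry so that $\|\bx_0-\bx'\|_2=ta$. Then $\bA(\bx_0-\bx')=ta\,(G_i)_{i=1}^m$ with i.i.d.\ standard Gaussians $G_i$; if $a=0$, we draw the $G_i$ independently of $\bA$. Condition on them, and apply Proposition \ref{prop:steer} to the columns outside $S\cup\{j_0\}$, with the $\lambda_1$-Lipschitz potentials
\[
\varphi_i(z)=-\lambda f(\eta_i/t,\,aG_i+cz).
\]
The pairs $(G_i,Y_i)$ are independent and have uniformly bounded second moments, and $D(\mu_i)\le\lambda_1^2/2$. By \eqref{tilt} and the law of large numbers,
\[
\avg_iD(\mu_i)=K_{t,c}(\lambda)+o_P(1),\qquad\avg_if(\eta_i/t,aG_i+cY_i)=\Psi_{t,c}'(\lambda)+o_P(1).
\]
Take the accuracy in Proposition \ref{prop:steer} small enough in terms of $\varepsilon,\kappa,\lambda_1$. Its output $\bw$ then satisfies w.h.p.\ $\|\bw\|_0\le j-1$ and, by \eqref{negative}, $\avg_if(\eta_i/t,aG_i+c(\bA\bw)_i)<0$. The vector $\bx=\bx'-tc\bw$ is $s$-sparse, and by \eqref{diff} it has a smaller objective value than $\bx_0$. \qed

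\subsection{Proof of Corollary \ref{cor:gross}}

Let $p_n=\|\bet\|_0/m$. We use Jensen's inequality in $G$, the bound $f(\xi,y)\ge\sign(\xi)y$ for $\xi\ne0$, and the identity $\E e^{-\lambda|Z|}=2e^{\lambda^2/2}\Phi(-\lambda)$. They give
\begin{equation}\label{jensen}
\Psi_{t,c}(\lambda)\ge-\lambda^2/2-(1-p_n)\log(2\Phi(-\lambda)).
\end{equation}
Thus $R\ge I_1(p_n)$. The function $I_1$ is finite and convex on $(0,1)$, hence continuous, and the upper bound on $m^*$ follows.

Suppose that $(t,c)$ is chosen so that $c\to1$ and $\min_{i\in T}|\eta_i|/t\to\infty$, where $T=\supp(\bet)$. Then $\Psi_{t,c}$ converges pointwise to the right side of \eqref{jensen} with $p$ in place of $p_n$. These functions are concave, and the limit tends to $-\infty$ as $\lambda\to\infty$. Hence $\sup\Psi_{t,c}\to I_1(p)$.

Such a choice is always admissible for $\sigma=0$. Taking $j=s-\|\bx_0\|_0$ gives the lower bound on $m^*$. For gross outliers it is also admissible for $\sigma_s=\|\bx_0\|_2$, because we can take $\|\bx_0\|_2\ll t\ll\min_{i\in T}|\eta_i|$ and $a=\|\bx_0\|_2/t$. Taking $j=s$ gives the last claim. \qed

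\subsection{Proof of Theorem \ref{thm:adv}}

For $\by\in\R^m$ put $\Delta_T(\by)=(\|\by_{T^c}\|_1-\|\by_T\|_1)/m$. For $\theta\ge0$ put $g_\theta(y)=(1-2p)\theta-||y|-\theta|$. Whenever $|T|\le pm$,
\begin{equation}\label{topk}
\Delta_T(\by)\ge\avg_ig_\theta(y_i).
\end{equation}
If $T$ indexes the $\lfloor pm\rfloor$ largest magnitudes and $\theta$ is the smallest of them, the two sides differ by at most $2\theta/m$.

\emph{Recovery.} If $\bet$ is supported on $T$, then $\|\bet+\bA\bh\|_1-\|\bet\|_1\ge m\Delta_T(\bA\bh)$. It therefore suffices to show that $\Delta_T(\bA\bh)>0$ for all admissible $T$ and all unit vectors $\bh$ proportional to some $\bx_0-\bx$ with $\bx$ feasible. For fixed $\bx_0$, these vectors have at most $s$ nonzero entries outside a fixed set of size $s$, and they admit nets of size $e^{\alpha m+o(m)}$. For arbitrary $\bx_0$ they lie in $\Sigma_{2s}$, whose nets have size $e^{2\alpha m+o(m)}$.

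Choose $\lambda$, and in Model 3 also $\theta$, so that the expression defining $I_r(p)$ has a value $I$ larger than $\alpha$, respectively $2\alpha$. Consider $\Delta_T(\bA\bh)$ in Model 2 and $\avg_ig_\theta((\bA\bh)_i)$ in Model 3. By Chernoff's bound, this quantity is at most $\delta$ with probability at most $e^{-m(I-\lambda\delta-o(1))}$. For small $\delta>0$ it thus exceeds $\delta$ on the whole net w.h.p. It is $m^{-1/2}$-Lipschitz in $\bA\bh$, so Lemma \ref{lem:net} and \eqref{topk} finish the argument.

\emph{Failure.} Let $I_r(p)<\alpha'<\alpha$. We first construct $\bh\in\Sigma_s$ and an admissible $T$ with $\Delta_T(\bA\bh)<0$.

In Model 2, use the potentials $\lambda|z|$ on $T$ and $-\lambda|z|$ off $T$. The average entropy of the tilted laws is continuous in $\lambda$ and runs from $0$ to $\infty$. Choose $\lambda$ so that its limit as $n\to\infty$ is $\alpha'$. Since $\alpha'>I_2(p)$, identity \eqref{tilt} shows that $\E\Delta_T(\bY)$ has a negative limit. Proposition \ref{prop:steer} gives the required $\bh$.

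In Model 3, the same argument with $f=g_\theta$ shows that $\min_{\mu\in\mathcal B_{\alpha'}}\int g_\theta\,d\mu<0$ for every $\theta\ge0$. Since $g_\theta(y)\le|y|-2p\theta$, there is $\theta_1$ such that $\int g_\theta\,d\mu\le-1$ for all $\theta\ge\theta_1$ and $\mu\in\mathcal B_{\alpha'}$. On the compact convex set $\mathcal B_{\alpha'}\times[0,\theta_1]$, the integral is continuous, affine in $\mu$, and concave in $\theta$. By the minimax theorem, a single $\mu\in\mathcal B_{\alpha'}$ satisfies
\[
\sup_{\theta\ge0}\int g_\theta\,d\mu\le-2\delta<0 .
\]
All $g_\theta$ are $1$-Lipschitz. So Theorem \ref{thm:proj}(ii) gives $\bh\in\Sigma_s$ with $\sup_\theta\avg_ig_\theta((\bA\bh)_i)\le-\delta$. Let $T$ index the $\lfloor pm\rfloor$ largest entries of $|\bA\bh|$. The near equality in \eqref{topk}, with $\theta\le C_0\sqrt m$, gives $\Delta_T(\bA\bh)<0$.

For (i), take $\bet=M(\bA\bh)_T$ and $\bx=M\bh$ with $M>\|\bA\bx_0\|_1/(m|\Delta_T(\bA\bh)|)$. Then
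\[
\|\bb-\bA\bx\|_1\le\|\bA\bx_0\|_1+M\|(\bA\bh)_{T^c}\|_1<M\|(\bA\bh)_T\|_1=\|\bb-\bA\bx_0\|_1 .
\]
For (ii), carry out the construction with $2s$ and $2\alpha$. Write $\bh=\bx-\bx_0$ with both vectors $s$-sparse, and take $\bet=(\bA\bh)_T$. Then $\|\bb-\bA\bx\|_1=\|(\bA\bh)_{T^c}\|_1<\|\bet\|_1$. Both constructions use one run of Algorithm \ref{alg:entropy} and $O(mn)$ further operations. \qed

\section{Proofs for Forward LAD Pursuit}\label{app:greedy}

In this appendix $S=\supp(\bx_0)$, and $x_j$ denotes the $j$-th entry of $\bx_0$. Since $m\asymp s\log n$, we have $s=o(m)$, and w.h.p.\ $\|\bA_S\|\le(1+o(1))\sqrt m$.

\subsection{Proof of Proposition \ref{prop:run}}

Let $F_t$ be as in \eqref{diff}, and put $\bar F_t(r)=\avg_i\E f(\eta_i/t,rZ)$. By Lemma \ref{lem:scale}(ii), w.h.p.
\begin{equation}\label{ulln}
F_t(\bv)=\bar F_t(\|\bv\|_2)+o(1)\quad\text{uniformly for }t>0,\ \bv\in\R^S,\ \|\bv\|_2\le2 .
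\end{equation}
We have $\bar F_t(0)=0$ and
\[
\bar F_t'(r)=\sqrt{2/\pi}\,\avg_i\exp\big(-\eta_i^2/(2t^2r^2)\big)\ge\kappa-o(1).
\]
Also $|\bar F_t''(r)|$ is bounded by an absolute constant for $r\ge1/2$. In particular, $F_t(\bv)>0$ for all $t$ and all unit $\bv\in\R^S$, which gives $\bx^s=\bx_0$.

Fix $k<s$, and put $t=\sqrt{E_k}$, $\bw=(\bx_0)_{U_k}/t$ and $\bv=(\bx_0-\bx^k)/t$. The vector $\bv$ minimizes the convex function $F_t$ over the affine space $\bw+\R^{S^k}$. Points of this space at distance $r\le1$ from $\bw$ have norm $\sqrt{1+r^2}$. For constant $r>0$, \eqref{ulln} shows that $F_t$ is larger at all these points than at $\bw$. By convexity,
\begin{equation}\label{close}
\|\bv-\bw\|_2=o(1).
\end{equation}

(i) The vector $\mathbf d=\frac1m(\bA^\top\bz^k)_S$ is a subgradient of $F_t$ on $\R^S$ at $\bv$. Let $\bar{\mathbf d}=\bar F_t'(\|\bv\|_2)\bv/\|\bv\|_2$. For every unit $\mathbf e\in\R^S$ and $0<r<1/4$,
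\[
r\langle\mathbf d,\mathbf e\rangle\le F_t(\bv+r\mathbf e)-F_t(\bv)\le r\langle\bar{\mathbf d},\mathbf e\rangle+Cr^2+o(1).
\]
Hence $\|\mathbf d-\bar{\mathbf d}\|_2=o(1)$, and \eqref{close} gives (i) with $\kappa_k=\bar F_t'(1)$. For gross outliers, $t\le\|\bx_0\|_2$ implies $\kappa_k=\kappa+o(1)$.

(ii) Apply Lemma \ref{lem:scale}(ii) to $g(\xi,y)=(2-|\xi+y|/\delta)_+$. This function is at least $1$ when $|\xi+y|\le\delta$. Its Gaussian mean is at most $4\delta/(\sqrt{2\pi}\|\bv\|_2)\le1.7\delta$.

(iii) By \eqref{close}, $\|\bx^{k'}-\bx^k\|_2\le(\sqrt\delta+o(1))t$, so $\|\bA(\bx^{k'}-\bx^k)\|_2^2\le2\delta t^2m$. Thus at most $2\delta^{1/3}m$ residuals change by more than $\delta^{1/3}t$. By (ii) with $\delta^{1/3}$ in place of $\delta$, at most $2\delta^{1/3}m$ residuals at iteration $k$ have magnitude at most $\delta^{1/3}t$. All other signs agree, so $\|\bz^{k'}-\bz^k\|_2^2\le16\delta^{1/3}m$. \qed

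\subsection{Proof of Theorem \ref{thm:greedy}}

All iterates below belong to the restricted run. By Proposition \ref{prop:run}(ii), the stopping condition fails for $k<s$. It holds for $k=s$, because $\bx^s=\bx_0$ and $\tau<1-p$. Put
\[
M_k=\max_{j\in U_k}|\langle\ba_j,\bz^k\rangle|,\qquad\Theta=\sqrt{2m\log n},\qquad\chi=(1-p)\sqrt{\rho/\pi}.
\]
Then $\kappa m/\sqrt q=(\chi+o(1))\Theta$, and the two cases of the theorem are $\chi>1$ and $\chi<1$. Since $q\ge q(\bx_0)$,
\begin{equation}\label{profile}
\sum_{j:\,|x_j|\le t}x_j^2\le qt^2\qquad\text{for all }t>0 .
\end{equation}
Let $\delta>0$ be a small constant, to be chosen in terms of $p$ and $\rho$, and put $w=\lceil\delta^2q\rceil$.

\emph{Step 1: the true correlations.} Suppose that $J\subseteq U_k$ carries at least a constant fraction of $E_k$. Proposition \ref{prop:run}(i) then gives
\begin{equation}\label{rms}
M_k\ge(\kappa-o(1))\,m\,\frac{\|(\bx_0)_J\|_2}{\sqrt{|J|E_k}} .
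\end{equation}
Let $J$ index the $\min\{w,|U_k|\}$ largest magnitudes in $U_k$. Either $J=U_k$, or \eqref{profile} gives $E_k\le(1+q/w)\|(\bx_0)_J\|_2^2$. In both cases the fraction in \eqref{rms} is at least $(q+w)^{-1/2}$. So, for every $k<s$,
\begin{equation}\label{always}
M_k\ge\big(\chi/\sqrt{1+\delta^2}-o(1)\big)\Theta .
\end{equation}
Call iteration $k$ \emph{fast} if $E_{k+w}<(1-\delta)E_k$, where $E_i=0$ for $i\ge s$. In that case, let $J$ consist of the indices selected in iterations $k,\dots,\min\{k+w,s\}-1$. Then \eqref{rms} gives
\begin{equation}\label{fast}
M_k\ge\big(\chi/\sqrt\delta-o(1)\big)\Theta .
\end{equation}
Divide the iterations into consecutive groups of at most $w$, using $\lceil s/w\rceil$ groups. Call the first iteration of a group that is not fast its \emph{anchor}. There are $O(1)$ anchors, because $q\asymp s$. If $k$ is not fast, its group has an anchor $k_0\le k$, and $E_k\ge E_{k_0+w}\ge(1-\delta)E_{k_0}$. Hence
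\begin{equation}\label{anchor}
\|\bz^k-\bz^{k_0}\|_2\le4\delta^{1/6}\sqrt m .
\end{equation}

\emph{Step 2: proof of (i).} The restricted run is independent of the columns outside $S$. By a union bound, w.h.p.\ every $j\notin S$ satisfies
\[
|\langle\ba_j,\bz\rangle|\le3\sqrt{\log n}\,\|\bz\|_2\quad\text{for all }\bz\text{ of the form }\bz^k\text{ or }\bz^k-\bz^{k'},
\]
and $|\langle\ba_j,\bz^{k_0}\rangle|\le(1+\delta)\Theta$ for all anchors $k_0$. The wrong correlations are thus at most $3\Theta$ at fast iterations. By \eqref{anchor}, they are at most $(1+\delta+9\delta^{1/6})\Theta$ at all other iterations. If $\chi>1$ and $\delta$ is small, these bounds are below \eqref{fast} and \eqref{always}, respectively. By induction, Algorithm \ref{alg:forward} coincides with the restricted run.

\emph{Step 3: leaving out two columns.} We claim that w.h.p., for all $k_0\le k<s$, all distinct $j,j'\in U_k$, and $\bz\in\{\bz^k,\bz^k-\bz^{k_0}\}$,
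\begin{equation}\label{pair}
|\langle x_{j'}\ba_j-x_j\ba_{j'},\bz\rangle|\le3\sqrt{\log n}\,\sqrt{x_j^2+x_{j'}^2}\;\|\bz\|_2 .
\end{equation}
Fix $j$ and $j'$, and consider the run that may select only from $S\setminus\{j,j'\}$. It depends on $\ba_j$ and $\ba_{j'}$ only through $x_j\ba_j+x_{j'}\ba_{j'}$, which is independent of $x_{j'}\ba_j-x_j\ba_{j'}$. For this run, each instance of \eqref{pair} therefore fails with probability at most $2n^{-9/2}$. There are at most $2n^4$ instances in total. Whenever $j,j'\in U_k$, this run and the restricted run produce the same $\bz^0,\dots,\bz^k$. This proves the claim.

\emph{Step 4: proof of (ii).} Proposition \ref{prop:run}(ii), applied with arbitrarily small constants, gives $\|\bz^k\|_2^2=(1-o(1))m$. At least $n/2$ columns are independent of the restricted run. So, given that run, their largest correlation with $\bz^k$ is below $(1-\delta)\Theta$ with probability at most $\exp(-n^{\Omega(1)})$. By a union bound over $k$, it suffices to find one $k<s$ with $M_k<(1-\delta)\Theta$.

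Since $q=q(\bx_0)$, equality holds in \eqref{profile} for some $t=t_*>0$. Call $j\in S$ \emph{small} if $|x_j|\le t_*$. By \eqref{profile} at $t_*/2$, at least $3q/4$ indices satisfy $t_*/2<|x_j|\le t_*$. Let $\mathcal J$ consist of the first $\lfloor\delta q\rfloor$ small indices that are selected.

Suppose that $j\in\mathcal J$ is selected at iteration $k$. Then $E_k\ge(1-\delta)qt_*^2$. For $\delta\le1/4$, the set $U_k\setminus\{j\}$ contains at least $q/2$ indices $j'$ with $t_*/2<|x_{j'}|\le t_*$. Let $\bz$ be as in \eqref{pair}. Since $\|\bA_S^\top\bz\|_2\le2\sqrt m\|\bz\|_2$, one of these indices satisfies $|\langle\ba_{j'},\bz\rangle|\le\sqrt{8m/q}\,\|\bz\|_2$. Dividing \eqref{pair} by $|x_{j'}|$ and using $|x_j|\le2|x_{j'}|$, we obtain
\begin{equation}\label{single}
|\langle\ba_j,\bz\rangle|\le C_1\sqrt{\log n}\,\|\bz\|_2,
\end{equation}
where $C_1$ depends only on $\rho$.

With $\bz=\bz^k$, this gives $M_k\le C_1\Theta$. For small $\delta$, \eqref{fast} shows that $k$ is not fast, so it has an anchor $k_0$. With $\bz=\bz^k-\bz^{k_0}$, the bounds \eqref{single} and \eqref{anchor} give
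\[
M_k\le|\langle\ba_j,\bz^{k_0}\rangle|+4C_1\delta^{1/6}\Theta .
\]
Let $\mathbf e^{k_0}$ be the error vector in Proposition \ref{prop:run}(i) at iteration $k_0$. Because the outliers are gross and $E_{k_0}\ge E_k$,
\[
|\langle\ba_j,\bz^{k_0}\rangle|\le\frac{(\kappa+o(1))m}{\sqrt{(1-\delta)q}}+m|e_j^{k_0}| .
\]
There are $O(1)$ anchors, and each has $\|\mathbf e^{k_0}\|_2=o(1)$. Since $|\mathcal J|=\lfloor\delta q\rfloor$, some $j\in\mathcal J$ satisfies $|e_j^{k_0}|=o(q^{-1/2})$ for all anchors at once. At the iteration that selects this $j$,
\[
M_k\le\Big(\frac\chi{\sqrt{1-\delta}}+4C_1\delta^{1/6}+o(1)\Big)\Theta .
\]
As $\chi<1$, this is below $(1-\delta)\Theta$ for small $\delta$. Algorithm \ref{alg:forward} therefore selects a wrong index at this iteration or earlier. \qed

\end{document}
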